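# Community detection from node signals: a computational gap at minimum degree three, from the worst-case hardness of Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

A community $S$ of at most $k$ nodes is hidden in a known $n$-node network. Each node emits a Gaussian signal, with mean $\mu$ inside $S$ and mean $0$ outside. We assume that $S$ is connected and that each member has at least $r$ neighbors in $S$. We ask whether an efficient detector can make full use of this knowledge, and find that the answer changes between $r=2$ and $r=3$.

For $r\le 2$ and $k\ge\ln n$, we give a polynomial-time detector for every network. If any detector has worst-case expected error $\epsilon k$ at signal strength $\mu_0$, ours has error $O(\epsilon k)$ at strength $O_\epsilon(1+\mu_0)$.

For $r\ge3$, we assume that $\kappa$-Clique does not have polynomial-size circuits with exponent independent of $\kappa$. Then for every polynomial-time detector there is a $c>0$ such that, for growing $k\le n^c$, the detector fails at $\mu=\sqrt{c\ln n}$ on networks where any $\mu\gg\sqrt{(\log k)/k}$ suffices statistically. Up to a constant factor, such a detector needs as much signal as one that ignores the network.

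## 1 Introduction

In social and protein interaction networks, one often has a noisy score for each node and wants to find the group responsible for the high scores. Chiang, Lam, Liu and Poor (2013) studied how the network helps when this group is connected. They showed that a constant signal cannot identify a small community on its own. It can do so in a homogeneous network, which has few connected subgraphs. Their efficient detector, for bounded signals, computes a Steiner tree. For Gaussian signals they analyze the exact optimum of a Steiner-tree type objective.

In their work a structural assumption plays two roles. It makes the candidate communities few, and it gives a way to search among them. We ask whether the first always brings the second. The question matters because connectivity is a weak assumption: the same paper shows that it can fail to help in power-law networks. A standard strengthening requires each member to have $r$ neighbors in the community (Seidman, 1983; Sozio and Gionis, 2010).

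**Our contribution.** We obtain a dichotomy in $r$.

1. *For $r\le2$, an efficient detector loses little on any network* (Theorem 3.1). When $k\ge\ln n$, it needs a signal of order $1+\mu_0$, where $\mu_0$ is any strength at which a fixed small fraction of errors is attainable. No generative model or degree bound is assumed.
2. *For $r\ge3$, a network can nearly determine the community and still be of little use to an efficient detector* (Theorem 4.1). Our networks contain at most $k^2$ candidates, even if the size limit is relaxed from $k$ to $k^2$. Under a worst-case circuit assumption for Clique, every polynomial-time detector nevertheless needs $\mu=\Omega(\sqrt{\log n})$, for $k$ up to a small power of $n$. The constant and the power depend on the detector.

The second result is the main one. A reduction has to produce signals that are elevated on a solution it does not know. Here these signals are strong, with Kullback–Leibler divergence $\Theta(\log n)$ per member. The reduction must also eliminate all unintended small subgraphs of minimum degree $r$, since these could make the problem statistically hard.

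**Related work.** Testing for a structured set of elevated means is studied by Addario-Berry et al. (2010), Arias-Castro et al. (2011), and Qian and Saligrama (2014). Krishnamurthy (2016) and Chitra et al. (2021) study estimation over general families of sets. Hegde et al. (2015) use prize-collecting Steiner algorithms for graph-structured sparse recovery.

The boundary between two and three is known for the noiseless problem of finding a smallest subgraph of minimum degree $r$. For $r=2$ this is the shortest cycle problem, and for $r\ge3$ it is W[1]-hard (Amini et al., 2012). Neither fact decides our question. A community with $r=2$ can be far from a cycle, and a hard problem can become easy once a noisy copy of its solution is supplied.

Statistical–computational gaps are usually derived from average-case conjectures such as planted clique (Berthet and Rigollet, 2013; Brennan et al., 2018). The closest precedent we know for our type of assumption is Zhang et al. (2014), who obtain a gap for sparse regression from $\mathrm{NP}\not\subset\mathrm{P/poly}$. Our use of a random structure at its appearance threshold is in the spirit of Lin (2018). Hiding one instance among solved ones is a standard device in direct product theorems.

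**Organization.** Section 2 gives the model. Sections 3 and 4 state the two results and describe the constructions. The proofs are in Appendices A–D.

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes.

**Definition 2.1.** A nonempty set $S\subseteq V$ is *$r$-cohesive* if $G[S]$ is connected and has minimum degree at least $r$. Let $\mathcal F$ be the family of $r$-cohesive sets with at most $k$ nodes.

The signals are independent, with $X_v\sim N(\mu,1)$ for $v\in S$ and $X_v\sim N(0,1)$ otherwise. A *detector* receives $G,k,\mu$ and the signals, may be randomized, and returns a set $\hat S$. A polynomial-time detector reads polynomially many bits of its input. The best error attainable with unlimited computation is
$$R(\mu)=\inf_{\hat S}\ \max_{S\in\mathcal F}\ \mathrm E\,|\hat S\triangle S| .$$

**Hypothesis 2.2.** *There is no constant $\alpha$ such that, for every fixed $\kappa$, circuits of size $O_\kappa(N^\alpha)$ decide whether an $N$-node graph contains a $\kappa$-clique.*

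This is the circuit version of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the non-uniform Exponential Time Hypothesis by the usual reduction (Chen et al., 2006).

Both of our proofs use the following standard inequality.

**Lemma 2.3.** *Suppose that $P'$ is obtained from $P$ by changing the means of at most $s$ signals from $\mu$ to $0$. The set of these signals may depend on earlier random choices. Then $P'(\mathcal E)\ge P(\mathcal E)^2e^{-s\mu^2}$ for every event $\mathcal E$.*

*Proof.* The likelihood ratio $dP/dP'$ has second moment at most $e^{s\mu^2}$ under $P'$. Apply Cauchy–Schwarz. □

## 3 The algorithm for $r\le2$

**Theorem 3.1.** *Let $r\in\{1,2\}$. There are an absolute constant $C$ and a polynomial-time detector with the following property. Let $G$ be any graph, let $\max(2,\ln n)\le k\le n$, let $\mu,\mu_0>0$, and set*
$$\theta=\frac{R(\mu_0)}{k}+\frac{1+\mu_0^2}{\mu^2}.$$
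*At signal strength $\mu$, for every $S\in\mathcal F$,*
$$\mathrm E\,|\hat S\triangle S|\le Ck\,e^{-\mu^2/32}+|S|\cdot\mathbf 1\{|S|\le C\theta k\}.$$

Thus $R(\mu_0)\le\epsilon k$ gives error $O(\epsilon k)$ at $\mu=(1+\mu_0)/\sqrt\epsilon$. Suppose further that $\epsilon$ is below an absolute constant and that $|S|\ge k/2$. Then the error is $O(ke^{-\mu^2/32})$ once $\mu$ exceeds an absolute multiple of $1+\mu_0$. The detector does not need to know $\mu_0$.

We now describe it. Draw independent $Z_v\sim N(0,1)$ and set $X'=X+Z$ and $X''=X-Z$. These two vectors are independent, with the same mean as $X$ and variance $2$ in each coordinate. Call $v$ *high* if $X'_v\ge\mu/2$, and *low* otherwise.

For $r=1$ every walk is *admissible*. For $r=2$ a walk is admissible if it never backtracks, that is, $w_{i-1}\ne w_{i+1}$.

Let $L=8+\lceil2\ln k\rceil$. We use color-coding (Alon et al., 1995): in time $2^{O(L)}\mathrm{poly}(n)$ one can list colorings $V\to[L]$ such that each set of at most $L$ nodes is colored injectively by one of them.

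An *extension* of a set $U$ consists of a listed coloring and an admissible walk $w_0,\dots,w_{\ell+1}$, with $1\le\ell\le4k$, such that:

- the two ends lie in $U$, and $w_1,\dots,w_\ell$ lie outside $U$;
- $\sigma_j\ge j/8$ whenever $\min(L,\ell)\le j\le\ell$.

Here $\sigma_j$ is the number of colors on the high nodes among $w_1,\dots,w_{\min(j,L)}$, plus the number of $i\in(L,j]$ for which $w_i$ is high.

To *apply* an extension, take the least $j\ge\min(L,\ell)$ with $w_{j+1}\in U\cup\{w_1,\dots,w_j\}$, and add $w_1,\dots,w_j$ to $U$.

- *Step 1.* For each node $o$, start from $U=\{o\}$. Apply extensions as long as one exists and $|U|\le16k$.
- *Step 2.* Among the $n$ final sets, select a set $U$ with the most high nodes.
- *Step 3.* Return $\hat S=\{v\in U:X''_v\ge\mu/2\}$.

Extensions are found by dynamic programming. A state records the length, the last two nodes, the set of counted colors and $\sigma_j$. Since $2^L=O(k^2)$, the running time is polynomial. The analysis is in Appendix A.

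## 4 The lower bound for $r\ge3$

**Theorem 4.1.** *Assume Hypothesis 2.2, and fix $r\ge3$ and $\epsilon>0$. For every polynomial-time detector there is a $c>0$ with the following property. Let $k=k(n)\to\infty$ and $\mu=\mu(n)>0$ satisfy $k\le n^c$ and $\mu^2\le c\ln n$ for large $n$. Then for infinitely many $n$ there are an $n$-node graph $G$ and a set $S$, with $k/2\le|S|\le k$ and $G[S]$ $r$-vertex-connected, such that*

1. *$G$ has at most $k^2$ $r$-cohesive sets of size at most $n^{2c}$;*
2. *when $S$ is the community, $\mathrm E\big[\,|\hat S\cap S|\cdot\mathbf 1\{|\hat S|\le n^{2c}\}\big]\le\epsilon|S|$.*

By item 1, maximum likelihood at strength $\mu_0$ makes at least $x$ errors with probability at most $k^2e^{-\mu_0^2x/8}$. Hence
$$R(\mu_0)\le(16\ln k+8)/\mu_0^2 ,$$
which is $o(k)$ whenever $\mu_0\gg\sqrt{(\log k)/k}$.

By item 2, the efficient detector misses most of $S$ even if it may return $k^2$ nodes. In particular, $\mathrm E|\hat S\triangle S|\ge(1-\epsilon)|S|$. For comparison, thresholding without the network recovers $S$ exactly with high probability when $\mu^2\ge9\ln n$.

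When $k\to\infty$ and $k=n^{o(1)}$, the theorem rules out all polynomial-time detectors at $\mu=o(\sqrt{\log n})$. Since $G[S]$ is $r$-vertex-connected, the same gap holds for $r$-edge-connected and for $r$-vertex-connected communities.

### 4.1 A random encoding of Clique

A *unique instance* is a $\kappa$-partite graph $\Gamma$, with $\kappa\ge3$ and each part a copy of $[N]$, that has exactly one $\kappa$-clique. Fix a constant $T\ge\kappa$ and a large parameter $K$. Set
$$M=\kappa T,\qquad q=N^{-2/(M-1)},\qquad Q=N^{20},\qquad \rho=K^{-11}.$$

There are $M$ *positions*, divided into $\kappa$ *classes* of size $T$, one class for each part of $\Gamma$. For each pair of positions, fix a cyclic order of the other $M-2$ positions. Each such other position $h$ gives the pair two *slots*, $(h,+)$ and $(h,-)$. We use the following objects.

- A *point* consists of a position, a value in $[N]$ and a tag in $[N]$. Its value names a vertex in the corresponding part of $\Gamma$.
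- A *link* is a pair of points at different positions. It is *consistent* if the points lie in one class and have equal values, or lie in different classes and name adjacent vertices.
- A *port* consists of a link, a slot of its pair of positions, and a tag in $[Q]$.
- A *triangle* consists of three points at different positions, their three links, and six ports. Each link carries one port in slot $(h,+)$ and one in slot $(h,-)$, where $h$ is the position of the third point.
- A *joint* consists of a link and two ports on it, in slots $(h,+)$ and $(h',-)$, where $h'$ follows $h$ in the cyclic order.

Triangles and joints are called *cells*. Toss independent coins, with success probability $q$ for each link, $\rho Q^{-12/5}$ for each triangle, and $\rho Q^{-6/5}$ for each joint. A cell is *present* if its coin succeeds and all its links are consistent and have successful coins.

A set of cells is *closed* if every port that it uses lies in $a$ of its triangles and $b$ of its joints with
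$$a+2b\ge3.$$
This condition will express the degree constraint. The intended case is $(a,b)=(1,1)$. A degree constraint cannot forbid $(3,0)$ or $(0,2)$, but the port tags make these cases rare. The point tags and the $T$ copies of each class play the same role against values outside the clique.

A *frame* is obtained as follows. Choose at each position one point naming a vertex of the clique. Choose one port in every slot of every link between these points. Then take all the cells formed from these objects.

A frame has $f=4\binom M3$ cells and $6\binom M3$ ports, and each port lies in one triangle and one joint. There are $N^MQ^{6\binom M3}$ frames, each present with probability $N^{-M}Q^{-6\binom M3}\rho^f$. Therefore
$$\mathrm E[\text{number of present frames}]=\rho^f.\tag{1}$$
The *planted law* chooses a uniformly random frame and conditions the coins on its presence.

**Proposition 4.2.** *Let $\Gamma$ be a unique instance, and let $K$ be sufficiently large in terms of $M$. Under the planted law, with probability at least $1-2/K$, the planted frame is the only nonempty closed set of at most $K$ present cells.*

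The important feature is that $\rho$ depends on $K$ and not on $N$. Taking $K$ to be a tiny power of $N$ therefore lets the reduction obtain a frame by chance, at a small polynomial cost.

### 4.2 The network

Let $J$ be the Cartesian product of a cycle of length $3(r+6)$ and the complete graph on $r-1$ nodes. It is $r$-regular. It is also $r$-vertex-connected, because the connectivity of a Cartesian product of connected graphs is at least the sum of their connectivities (Sabidussi, 1957). Mark every third edge on one copy of the cycle, giving $r+6$ marked edges.

A *block* has two nodes for each port and one *gadget* for each cell. It is attached to $2r$ further nodes called *hubs*. A gadget is a copy of $J$, modified as follows.

- Delete $r$ marked edges, and join their $2r$ ends to the hubs by a matching.
- For a triangle, delete one more marked edge for each of its six ports. Join the two ends to the two nodes of the port by a matching.
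- For a joint, delete one more marked edge for each of its two ports. Identify the two ends with the two nodes of the port.

The nodes of a gadget that are not port nodes are *private*. They induce a connected graph, and each has degree exactly $r$ in the network. A port node has one neighbor in each triangle that uses it, and $r-1$ neighbors in each joint that uses it. If a cell is absent, we remove all edges at its private nodes. The node set therefore depends on neither $\Gamma$ nor the coins.

The gadgets and ports of a frame occupy $s=f|V(J)|$ nodes. Set $m=\lfloor(k-r)/(s+r)\rfloor$, and take disjoint sets $H_0,\dots,H_m$ of $r$ hubs each. The network $G$ has $m$ blocks, each with its own instance and coins. Block $i$ is attached to $H_{i-1}\cup H_i$. The community $S$ consists of all the hubs and the nodes of the planted frame in each block. Thus $k-s-r<|S|\le k$.

**Lemma 4.3.** *Suppose that $f\ge r+7$ and $m\ge1$. Then $G[S]$ is $r$-vertex-connected. If the conclusion of Proposition 4.2 holds in every block, then $G$ has at most $m^2$ $r$-cohesive sets of size at most $K$.*

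The reduction knows the cliques in all blocks but one, so it can generate their signals correctly. In the remaining block it supplies pure noise. Only $s$ signals then have the wrong mean, and Lemma 2.3 bounds the cost. Appendix D gives the details.

## 5 Conclusion

Under Hypothesis 2.2, having few candidate communities stops being enough for efficient recovery at minimum degree three.

Three questions remain open. Theorem 3.1 says nothing when $\mu$ is below an absolute constant. It also does not treat the smaller families of 2-edge-connected or 2-vertex-connected sets. Finally, $c$ in Theorem 4.1 depends on the detector. For $k=n^\delta$, we therefore do not exclude detectors whose running-time exponent grows as $\delta\to0$.

## A Proof of Theorem 3.1

Let $p=e^{-\mu^2/16}$ and $R=R(\mu_0)$. Each coordinate of $X'$ or $X''$ falls on the wrong side of $\mu/2$ with probability at most $p$. Let $D$ be the set of high nodes outside $S$.

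### A.1 Touring a connected set

The first lemma is a sparse form of the classical double tracing theorem (see Eggleton and Skilton, 1984).

**Lemma A.1.** *Every connected set $U$ with $|U|\ge2$ has a closed walk in $G[U]$, called its tour, with these properties.*

1. *It visits all of $U$ and has at most $4|U|$ steps.*
2. *Any $\ell$ cyclically consecutive entries contain at least $\ell/4$ distinct nodes.*
3. *It backtracks only at nodes with a single neighbor in $U$, and visits each such node once.*

*Proof.* Take a spanning tree of $G[U]$. At each leaf, add a second incident edge of $G[U]$ if there is one. In the resulting graph, any $d$ nodes span at most $2d-1$ edges. Double every edge.

At each node, order the incident original edges cyclically, and pair one copy of each edge with one copy of the next, using every copy once. The pairings split the doubled graph into closed walks that backtrack only at nodes of degree one.

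If the two copies of an edge lie in different walks, exchange their roles at one endpoint. This merges the two walks. When no such edge remains, all edges at a node lie in the same walk, so by connectivity there is only one walk. It uses each original edge twice. Hence $\ell$ consecutive entries with $d$ distinct nodes satisfy $\ell-1\le2(2d-1)$. □

### A.2 Noise along admissible walks

**Lemma A.2.** *Let $t=32(\mu_0^2+5)k/\mu^2$. With probability at least $1-\sqrt p$, every admissible walk with at most $k/2$ entries contains at most $12R+5t$ distinct nodes of $D$.*

*Proof.* We first cover $\mathcal F$ by a small net. Take $R'>R$ with $\lfloor4R'\rfloor=\lfloor4R\rfloor$, and a detector with worst-case expected error at most $R'$ at strength $\mu_0$. Fix $A\in\mathcal F$. By Markov's inequality and Lemma 2.3, the detector's output on pure noise is within Hamming distance $2R'$ of $A$ with probability at least $e^{-\mu_0^2k}/4$.

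These events are disjoint for sets more than $4R'$ apart. A maximal separated subfamily therefore has at most $4e^{\mu_0^2k}$ members, and every set in $\mathcal F$ is within distance $4R$ of one of them.

For each pair of nodes $u,v$ in the same component, including $u=v$, fix a shortest path $P_{uv}$. Add to the net those paths with at most $k$ nodes. Since $n^2\le e^{2k}$, we now have at most $e^{(\mu_0^2+4)k}$ sets. Each contains more than $t$ nodes of $D$ with probability at most
$$2^kp^{\lfloor t\rfloor+1}\le2^kp^{(t+1)/2}\le e^{-(\mu_0^2+4)k}\sqrt p .$$
So with probability at least $1-\sqrt p$ none does. Every member of $\mathcal F$ then contains at most $4R+t$ nodes of $D$. This settles $r=1$.

Let $r=2$. The 2-core of a connected graph, obtained by repeatedly deleting nodes of degree at most one, is empty or 2-cohesive. Consider a simple path $P$ from $u$ to $v$ with at most $k/2$ nodes. The symmetric difference of the edge sets of $P$ and $P_{uv}$ has all degrees even. Thus each node of $P$ outside $P_{uv}$ lies on a cycle, and hence in the 2-core of $P\cup P_{uv}$. This core has at most $k$ nodes, so $P$ contains at most $4R+2t$ nodes of $D$.

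Finally, the graph traced by a non-backtracking walk has at most two leaves. It is therefore covered by its 2-core and at most two simple paths within it. This gives the bound $(4R+t)+2(4R+2t)$. □

### A.3 Analysis of the detector

Applying an extension adds at most $j\le4k$ nodes. By the choice of $j$, each $w_i$ with $L<i\le j$ differs from all earlier entries. So at least $\sigma_j\ge j/8$ distinct high nodes are added. Each added $w_i$ has both $w_{i-1}$ and $w_{i+1}$ in the enlarged set. Consequently, every set $U$ in Step 1 has these properties:

- it is connected and has at most $20k$ nodes;
- it contains at least $(|U|-1)/8$ high nodes;
- each of its nodes other than $o$ has at least $r$ neighbors in $U$.

The error never exceeds $21k$. By enlarging $C$, we may assume that $4p\le e^{-8}$.

Fix a tour of $S$. It is admissible at every entry, because $S$ is $r$-cohesive. Let $\Lambda$ be the number of its low entries, so that $\mathrm E\Lambda\le4kp$. Consider two events.

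- *Event 1:* The conclusion of Lemma A.2 holds.
- *Event 2:* In every stretch of at least $L$ consecutive entries of the tour, at least half of the distinct nodes are high.

A stretch with $d\ge L/4$ distinct nodes violates Event 2 with probability at most $2^dp^{d/2}$. So Event 2 fails with probability at most $16k^2(4p)^{L/8}\le64p$. Assume that both events hold.

**Few false high nodes are collected.** Open the tour of a set $U$ from Step 1 at $o$, and cut it into at most $240$ admissible walks with at most $k/2$ entries each. (A singleton $U$ is itself such a walk.) By Event 1,
$$|U\cap D|\le B:=240(12R+5t)=O(\theta k).\tag{2}$$

**A set with no extension that meets $S$ covers most of $S$.** Suppose that $U$ meets $S$ and has no extension. Consider a maximal stretch of the tour of $S$ outside $U$, with $\ell$ entries. Add the entries just before and after it, and choose a coloring that is injective on the nodes of its first $\min(L,\ell)$ entries.

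If $\ell\ge L$, Event 2 and Lemma A.1 show that this is an extension. If $\ell<L$, it is an extension whenever the stretch has at least $\ell/8$ distinct high nodes. So every such stretch has fewer than $\ell/8$ high nodes among at least $\ell/4$ distinct ones. It therefore has at least $\ell/8$ low entries. Summing over the stretches gives
$$|S\setminus U|\le8\Lambda.\tag{3}$$

**The selected set.** Suppose that $|S|>2B$. A run that exceeded $16k$ nodes would contain at least $2k$ high nodes, and hence at least $k>B$ nodes of $D$. This contradicts (2), so every run ends with no extension available.

By (3), a run started in $S$ collects at least $|S|-9\Lambda$ high nodes. If $9\Lambda\le|S|/2$, the selected set has more than $B$ high nodes. It then meets $S$ by (2), and so satisfies (3). Otherwise $|S|<18\Lambda$. In both cases the selected set misses at most $18\Lambda$ nodes of $S$.

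Since $X''$ is independent of $U$, Step 3 misclassifies at most $20kp$ nodes of $U$ in expectation. When $|S|>2B$, the total expected error is therefore at most
$$20kp+72kp+k(64p+\sqrt p)=O(ke^{-\mu^2/32}).$$
When $|S|\le2B$, it is at most $20kp+|S|$. □

## B Proof of Proposition 4.2

Fix the planted frame $F$. We use the following observation twice.

> $(*)$ Suppose that a set of cells uses a link, and that every port it uses on this link has $(a,b)=(1,1)$. Then for every third position, the set contains a triangle on this link with its third point at that position.

Indeed, a triangle with third position $h$ shares its $(h,+)$ port with a joint. That joint shares its other port with a triangle whose third position follows $h$. We can start from any cell on the link and continue around the cyclic order.

In a closed subset of $F$, every used port has $(a,b)=(1,1)$. By $(*)$, a nonempty closed subset of $F$ contains all triangles of $F$, and so equals $F$.

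Unions of closed sets are closed. It is thus enough to rule out present *candidates*. A candidate is a closed set $\mathcal C\supsetneq F$, all of whose links are consistent, with $g\le K$ cells outside $F$.

**Shapes.** Call an object used by $\mathcal C$ *old* if $F$ uses it, and *new* otherwise. Call a point *false* if it does not name a vertex of the clique. False points are new.

Number the new points and the new ports. The *shape* of $\mathcal C$ records, for each new cell, its kind, positions and slots, the names of its points and ports, and which of its points are false. A name is an old object or a number at most $6g$. The shape does not record the values or tags of new objects. A cell has at most nine points and ports in total. Hence the number of shapes with $g$ new cells is at most $(O_M(K^9))^g\le K^{10g}$.

We shall show that each shape has at most $\rho^g$ present candidates in expectation. The proposition follows, since
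$$\sum_{g\ge1}K^{10g}\rho^g=\sum_{g\ge1}K^{-g}\le2/K .$$

Fix the shape of some candidate. Its points and links form a graph, and we write $\deg(u)$ for degrees in this graph. A *group* is a connected component of the subgraph that keeps only the links within classes. By consistency, all points of a group have the same value. The number of candidates with this shape is thus at most
$$Q^{\#\text{new ports}}\cdot N^{\#\text{new points}}\cdot N^{\#\text{false groups}}.\tag{4}$$
Each is present with probability
$$\rho^g\cdot q^{\#\text{new links}}\cdot\prod_{\text{ports}}Q^{-(2a'+3b')/5},\tag{5}$$
where $a'$ and $b'$ count the new triangles and new joints at a port. We divide the product of (4) and (5), apart from $\rho^g$, among the ports and the points.

**Ports.** Call a port *defective* if $(a,b)\ne(1,1)$, and let $d$ be the number of defective ports. A port that is not defective contributes a factor $1$, whether it is old or new.

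A new defective port has $a+2b\ge3$ and $(a,b)\neq(1,1)$, which imply $2a+3b\ge6$. Its factor is $Q^{1-(2a+3b)/5}\le Q^{-1/5}$. An old defective port lies in a new cell, so its factor is at most $Q^{-2/5}$. Together the ports contribute at most
$$Q^{-d/5}=N^{-4d}.\tag{6}$$

**Points.** Every link at a new point is new. Give each new endpoint of such a link a factor $q^{1/2}$, and discard any unassigned factors, which are at most $1$. Divide the factor $N$ of each false group equally among its points. A new point $u$ then contributes $N^{\eta(u)}$, where
$$\eta(u)=1-\frac{\deg(u)}{M-1}+\frac{\mathbf 1\{u\text{ is false}\}}{|\mathrm{group}(u)|}\le2 .$$

Call $u$ *clean* if no link at $u$ carries a defective port. At most $2d$ points are not clean. They contribute at most $N^{4d}$, which (6) cancels. It remains to prove that $\eta(u)\le0$ for each clean new point $u$.

Observation $(*)$ applies to every link at $u$. So $u$ has a neighbor at every other position, which gives $\deg(u)\ge M-1$ and $|\mathrm{group}(u)|\ge T$. This is enough when $u$ is not false.

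Let $u$ be false. Suppose that each class $j$, other than that of $u$, has a position at which $u$ has exactly one neighbor $u_j$. For $j\ne j'$, observation $(*)$ extends the link $uu_j$ to a triangle with its third point at the position of $u_{j'}$. That point is a neighbor of $u$, so it is $u_{j'}$. Thus $u$ and the points $u_j$ are pairwise joined by consistent links. They name a $\kappa$-clique through the vertex named by $u$, which contradicts uniqueness.

Hence in some class $u$ has at least two neighbors at each of the $T$ positions. Therefore $\deg(u)\ge M-1+T$, and
$$\eta(u)\le-\frac T{M-1}+\frac1T\le-\frac1\kappa+\frac1T\le0 .\qquad\square$$

## C Proof of Lemma 4.3

**Connectivity.** Fix a gadget of a planted frame. We replace each of its deleted edges by a path through the private nodes of another gadget of that frame. For an edge deleted for a port, use the other cell at that port. These cells are distinct, and there are at most six of them. For the $r$ edges deleted for hubs, pass through the two hubs concerned and one of $r$ further gadgets. The paths are internally disjoint, so $G[S]$ contains a subdivision of this copy of $J$.

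Now delete at most $r-1$ nodes. Each deletion destroys at most one node or one edge of the copy of $J$, so the surviving nodes of the copy lie in one component. Two gadgets in the same block, or in adjacent blocks, are joined by $r$ disjoint paths through common hubs, and one of these survives. Each surviving hub had at least $f>r$ neighbors in gadgets, so it keeps one. The remaining graph is therefore connected.

**Counting.** Let $Y$ be $r$-cohesive with $|Y|\le K$. The private nodes of a present gadget are connected and have degree exactly $r$. So if $Y$ contains one of them, it contains the entire gadget with its port nodes and hubs. Port nodes and hubs are adjacent only to private nodes. Hence $Y$ is determined by the gadgets it contains, and there is at least one.

At each port in use, the degree constraint gives $a+(r-1)b\ge r$. For $r\ge3$ this implies $a+2b\ge3$. The cells of $Y$ in a block thus form a closed set of at most $K$ present cells, which is either empty or the planted frame. Since $Y$ is connected, the blocks it uses form an interval. There are at most $m^2$ intervals. □

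## D Proof of Theorem 4.1

Suppose that the theorem fails for a detector $\mathcal A$. Then for every $c>0$ there are functions $k(n)$ and $\mu(n)$, as in the statement, with the following property. For all large $n$, every pair $(G,S)$ of the stated kind that satisfies item 1 violates item 2. We shall contradict Hypothesis 2.2.

### D.1 Finding one vertex of the clique

**Lemma D.1.** *There is a constant $\alpha$, independent of $\kappa_0$, such that the following holds for every fixed $\kappa_0$, every $3\le\kappa\le\kappa_0$ and all large $N$. There is a distribution over circuits of size $O(N^\alpha)$ that, on each unique instance with $\kappa$ parts, returns a vertex of its clique with probability at least $N^{-1/\kappa_0}$.*

*Proof.* Choose $T\ge\kappa_0$ so that $f\ge r+7$ and $s\ge8r/\epsilon$ for every $\kappa$ in the range. The hubs then form at most an $\epsilon/4$ fraction of $S$. Next choose $c>0$ so that, for all these $\kappa$,
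$$128c\,(8+22f+s)\le1/\kappa_0.\tag{7}$$
Take the functions $k$ and $\mu$ for this $c$. Set $n=N^{128}$ and $K=n^{2c}$.

A block has $O(N^6Q^6)=O(N^{126})$ nodes, and $m\le k\le n^c\le N$. For large $N$ we can therefore pad $G$ with isolated nodes until it has exactly $n$. Also $k/2\le|S|\le k$, since $k\to\infty$.

Apply the minimax theorem to the finite game between unique instances and circuits of the stated size. It suffices to fix a distribution $\mathcal D$ on unique instances and find one circuit with the required success probability under $\mathcal D$. We compare three experiments.

*Experiment 1.* Draw $\Gamma_1,\dots,\Gamma_m$ independently from $\mathcal D$. Draw each block from its planted law, generate the signals for $S$, and run $\mathcal A$. Choose a uniformly random block $i$ and a uniformly random index in $\{1,\dots,\lfloor K\rfloor\}$. Let $v$ be the node of $\hat S$ with this index, if there is one. Let $\mathcal E$ be the event that exactly one frame is present in block $i$ and that $v$ is one of its $s$ nodes.

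With probability at least $1-2m/K\ge1/2$, the conclusion of Proposition 4.2 holds in all blocks. In that case each block has exactly one frame, since $f\le K$, and Lemma 4.3 gives item 1. So item 2 is violated. Counting only outputs of size at most $K$, the expected number of non-hub nodes in $\hat S\cap S$ is then at least $3\epsilon|S|/4\ge2$. It follows that
$$P_1(\mathcal E)\ge\frac12\cdot\frac2{mK}\ge K^{-2}.$$

*Experiment 2.* Proceed in the same way, but give mean $0$ to the $s$ nodes of the planted frame in block $i$. The hubs keep mean $\mu$. By Lemma 2.3,
$$P_2(\mathcal E)\ge K^{-4}e^{-s\mu^2}\ge K^{-4}n^{-cs}.$$
The choice of the frame in block $i$ now affects the experiment only through the coins of that block.

*Experiment 3.* Proceed as in Experiment 2, but toss the coins of block $i$ without any conditioning. By (1), the density of the planted law of the coins with respect to their unconditioned law is the number of present frames divided by $\rho^f$. On $\mathcal E$ this density is $\rho^{-f}$. Using (7),
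$$P_3(\mathcal E)=\rho^fP_2(\mathcal E)\ge K^{-4-11f}n^{-cs}=N^{-128c(8+22f+s)}\ge N^{-1/\kappa_0}.$$

Each node of a block is a port node or a private node of a cell. Associate with it a fixed point of that port or cell, and return the vertex named by the point associated with $v$. On $\mathcal E$, this is a vertex of the clique of $\Gamma_i$.

In Experiment 3, regard $\Gamma_i\sim\mathcal D$ as the input. The number $i$, the other blocks, the coins, the signals, the random index and the random bits of $\mathcal A$ are jointly independent of this input. Fix them so that the success probability does not decrease.

Each entry of the adjacency matrix of $G$ is now a constant or a conjunction of at most three input bits. Running $\mathcal A$ on fixed signals and decoding $v$ takes a circuit of size $n^{O(1)}$, with an exponent determined by $\mathcal A$ alone. Since $n=N^{128}$, this proves the lemma. □

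### D.2 Finding the whole clique

Take an $N$-node graph that contains a $\kappa_0$-clique. Form a $\kappa_0$-partite graph whose parts are copies of its node set, joining copies of adjacent nodes in different parts.

We first isolate a clique, following the idea of Valiant and Vazirani (1986). Process the parts in order. For each part, choose $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+2\}$. Keep each of its vertices independently with probability $2^{-j}$, and remove all edges at the others.

Suppose that $w\ge1$ vertices of the part lie in $\kappa_0$-cliques before this step. Some choice of $j$ gives $w2^{-j}\in[1/4,1/2]$. For this $j$, exactly one of the $w$ vertices survives with probability at least $w2^{-j}(1-w2^{-j})\ge3/16$. So with probability $\Omega((\log N)^{-\kappa_0})$ we obtain a unique instance.

Apply Lemma D.1 to propose a vertex of the clique. Discard its part, and remove all edges at its non-neighbors. If the proposal is correct, what remains has one part fewer and again has a unique clique with a vertex in each part. Repeat with independent circuits until two parts remain, and read off their unique edge. Accept only if the resulting nodes form a $\kappa_0$-clique in the original graph.

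This procedure never accepts a graph without a $\kappa_0$-clique. For large $N$, it accepts every other graph with probability $\Omega(N^{-1}(\log N)^{-\kappa_0})\ge N^{-2}$. After $N^4$ independent repetitions, the failure probability is at most $e^{-N^2}$. There are fewer than $2^{N^2}$ inputs, so one fixing of all the random choices is correct on every input.

We may assume that $\alpha\ge3$, so that the bookkeeping fits within $O(N^\alpha)$ gates. We then have circuits of size $O_{\kappa_0}(N^{\alpha+4})$ for $\kappa_0$-Clique, for every $\kappa_0$, with $\alpha$ independent of $\kappa_0$. This contradicts Hypothesis 2.2. □
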